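\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\T}{\top}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bga}{\boldsymbol{\gamma}}
\newcommand{\bvt}{\boldsymbol{\vartheta}}
\newcommand{\bDe}{\boldsymbol{\Delta}}
\newcommand{\bGa}{\boldsymbol{\Gamma}}
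\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\ub}{\underline{\beta}}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\oF}{\overline{F}}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Group-Wise Optimal Federated Estimation for High-Dimensional Tail Index Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated tail index regression, each covariate splits the clients into unknown groups that share its coefficient. Geng, Peng, Zou and Cui proved that, for balanced groups, some local minimizer of a nonconvex fused objective has an oracle property. We construct a polynomial-time federated estimator with an oracle property for groups of any sizes, and bound the error of each coefficient in terms of its own group alone. Their balance condition, their sparsity--sample size condition and the imbalance factor in their rate all disappear, and the tail Gram matrices may degenerate. We determine the minimax order of the separation needed to recover arbitrary groups, and show that their separation condition does not suffice for any estimator. We then drop the group structure of the other coefficients. When there are polynomially many clients and the active covariates can be screened, a coefficient shared by one isolated group is estimated at the pooled minimax rate, with no logarithmic loss. This holds even if all other active coefficients are client-specific and almost no client has an observation above the optimal threshold.
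\end{abstract}
\noindent{\bf Keywords}: Extreme values; group recovery; incidental parameters; minimax rate; multilevel debiasing.

\section{Introduction}

Insurance claims, market losses and floods are often modelled by distributions with polynomial tails. The exponent, called the tail index, determines how quickly very large outcomes become rare. Tail index regression \citep{BG03,WT09} lets it depend on covariates $\bx\in\mathbb{R}^p$ through $\alpha(\bx)=\exp(\bx^\T\bth^*)$. The Pareto approximation is accurate only above a high threshold, and one data holder seldom has many such exceedances. There is therefore much to gain from combining $K$ clients that cannot exchange records but have some coefficients in common.

\citet{GPZC26} studied this problem when each covariate partitions the clients into unknown groups with equal coefficients. Let $n$ be the total number of exceedances, $M$ the total number of groups, $s_*$ the number of groups with a nonzero coefficient, and $\cG_{\max},\cG_{\min}$ the extreme group sizes. Their main result (Theorems 3.1 and 3.2) says that a likelihood with concave sparsity and fusion penalties has a local minimizer that equals the oracle estimator and satisfies
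\begin{equation}\label{eq:old}
\max_k\|\widehat\bth_k-\bth_k^*\|_2\le C\,\frac{\cG_{\max}}{\cG_{\min}}\sqrt{\frac{s_*\log M}{n}}.
\end{equation}
The hypotheses include that every group holds a fixed fraction of all exceedances, that $n\gg(\cG_{\max}/\cG_{\min})^4s_*^2\log M$, that the Gram matrices of the exceedances are well conditioned, and that distinct groups are separated by more than a multiple of the right side of \eqref{eq:old}.

This result does not say which local minimizer is the good one. It also excludes the simplest kind of heterogeneity, in which one of many clients differs in one coefficient. Small groups raise a difficulty that is specific to extremes. A coefficient shared by many clients calls for a high threshold, and a coefficient shared by few calls for a low one. A likelihood with one threshold per client must use the same threshold for both.

To describe our results, let $N_k$ be the full sample size of client $k$ and $N_G=\sum_{k\in G}N_k$. Put $\rho=\ub/(2\ub+\oa)$, where $\oa$ bounds the tail index and $\ub$ is the second-order exponent. We make three contributions.

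First, we give a polynomial-time estimator that recovers the groups exactly and estimates the coefficient of every group $G$ with error of order $\{(\log M)/N_G\}^\rho$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:raw}). It needs no balance, no sparsity beyond the $\ell_1$ bound already assumed by \citet{GPZC26}, and no eigenvalue condition on the exceedances. In their setting it gives the entrywise rate $\sqrt{(\log M)/n}$, and hence \eqref{eq:old} without the factor $\cG_{\max}/\cG_{\min}$ and with $\|\bth_k^*\|_0$ in place of $s_*$ (Corollary~\ref{cor:old}).

Second, we prove lower bounds (Theorem~\ref{thm:lower}). For equal sample sizes our estimator needs separation of order $\{\log(pK)/N_1\}^\rho$, and this order is optimal. For large $K$ it can exceed the separation assumed by \citet{GPZC26}. Some increase is unavoidable: there are models satisfying all their hypotheses in which no estimator recovers the groups (Proposition~\ref{prop:imposs}).

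Third, we show that a group can be pooled although the other coefficients have no group structure (Theorem~\ref{thm:one}). If the total sample size is polynomial in the smallest $N_k$ and the active covariates can be screened down to a moderate number, then every isolated group $G$ attains the exact minimax rate $N_G^{-\rho}$. This is an incidental parameter problem in which most clients may have no exceedance of the optimal threshold, so their own coefficients cannot be profiled out there. We solve it with a nearly unbiased local estimator that multiplies statistics from different thresholds.

\subsection{Related works}

The closest work is \citet{GPZC26}, whose model we adopt. For one sample with an exactly Pareto tail, \citet{STW24} analyse Lasso and debiased estimators. They also use the log-log transformation that makes the model linear. \citet{Yang25} shows that the Gram matrix of the exceedances typically becomes singular as the threshold grows, which is why we avoid assumptions on it. \citet{CZ26} treat a high-dimensional model in which covariates change the scale of the tail but not its index. Distributed tail index estimation without covariates is studied by \citet{CLZ22} and \citet{DPS21}, and fusion of extreme value models by \citet{YMK26}. The mixed effects model of \citet{MY23} allows unit-specific effects, with a diverging number of exceedances in each unit.

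Coefficient fusion in other regression models was developed by \citet{TS16} and \citet{MH17}, among others. For Gaussian linear models, \citet{LL26} obtain minimax Frobenius rates when few coefficients depart from a shared value, and exact pooling of tasks that share a whole coefficient vector. Our bounds are entrywise, and the choice of threshold has no counterpart in those models.

Several of our tools are borrowed. Minimizing an error bound over linear weights goes back to \citet{Don94} and \citet{JN09}. For high-dimensional regression and covariate balancing, see \citet{JM14}, \citet{Zub15} and especially \citet{AKK20}, who also use a norm bound on the nuisance coefficients. Removing bias with products of independent estimates is the idea behind higher-order influence functions \citep{RLTV08} and higher-order orthogonality \citep{BJNW26}. Our truncation of those products is the sparse grid of \citet{Smo63}, as in multi-index Monte Carlo \citep{HNT16}; \citet{RLTV08} use a related truncation. The lower bounds use piecewise Pareto perturbations in the manner of \citet{HW84} and \citet{CK15}.

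Section~\ref{sec:model} defines the model and the estimator. Section~\ref{sec:theory} states its properties, the lower bounds and the algorithm. Section~\ref{sec:one} treats client-specific nuisance coefficients, and Section~\ref{sec:disc} lists what remains open. All proofs are in the supplementary material at the end of the paper.

\textbf{Notations.} We write $[K]=\{1,\dots,K\}$, $\be_j$ for the $j$-th coordinate vector, and $\succeq$ for the positive semidefinite order. We put $N=N_{[K]}\ge2$ and $N_{\min}=\min_kN_k$. The letters $c,C$ denote positive constants that may change between lines. They depend only on the constants in the hypotheses in force, and never on $p$, $K$, the sample sizes or the groups.

\section{Model and group-wise federated estimation}\label{sec:model}

Client $k$ holds $N_k$ independent copies of a pair $(\bx^{(k)},y^{(k)})$, and the clients are independent. Write $\oF_k(t\mid\bx)=\bbP(y^{(k)}>t\mid\bx^{(k)}=\bx)$ and $\alpha_k(\bx)=\exp(\bx^\T\bth_k^*)$.

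\begin{assumption}\label{as:tail}
There are constants $A,R\ge1$ and $\ub,\ua,\oa>0$, and positive functions $c_k$, such that for every $k$ and almost every value $\bx$ of $\bx^{(k)}$ we have $\|\bx\|_\infty\le1$, $\|\bth_k^*\|_1\le R$, $\ua\le\alpha_k(\bx)\le\oa$ and
\begin{equation}\label{eq:hall}
\left|\frac{\oF_k(t\mid\bx)}{c_k(\bx)\,t^{-\alpha_k(\bx)}}-1\right|\le At^{-\ub}\qquad\text{for all }t\ge t_0:=(2A)^{1/\ub}.
\end{equation}
\end{assumption}

The group of client $k$ for covariate $j$ is $\cG(k,j)=\{k':\theta^*_{k'j}=\theta^*_{kj}\}$. List the groups of all $p$ covariates as $\cG_1,\dots,\cG_M$, and let $\bbeta^*\in\mathbb{R}^M$ hold their coefficients. Then $\bth_k^*=\bU_k\bbeta^*$, where row $j$ of $\bU_k\in\{0,1\}^{p\times M}$ has a single one, in the column of the group of $(k,j)$. Let $d_{\min}$ be the smallest nonzero value of $|\theta_{kj}^*-\theta^*_{k'j}|$.

\begin{assumption}\label{as:l1}
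$\|\bbeta^*\|_1\le R$.
\end{assumption}

After a rescaling of the covariates, both assumptions follow from the Hall model and Assumption 3.1(i)--(ii) of \citet{GPZC26}. Our estimator takes $A,\ub,\ua,R$ and an error probability $\delta\in(0,1)$ as inputs.

\medskip\noindent\textbf{Linearization.}
Replace every response by $T=\log y-V$, where the $V$'s are independent uniform variables on $(0,1)$, and $T=-\infty$ if $y\le0$. This jitter turns \eqref{eq:hall} into a bound on a density ratio. For an accuracy level $\eps\in(0,1/2]$ define the threshold
\[
w_\eps=(A_1/\eps)^{1/\ub},\qquad A_1=A\coth(\ua/2).
\]
If $T>\log w_\eps$, put $z=-\log(T-\log w_\eps)-\gamma_{\rm E}$, where $\gamma_{\rm E}$ is Euler's constant. Under an exact Pareto tail, $z-\bx^\T\bth_k^*$ would be a centred standard Gumbel variable $\xi_0$. Let $c_0=\frac32\E(\xi_0^2e^{|\xi_0|/2})$, a finite numerical constant.

\medskip\noindent\textbf{An interval for one coefficient.}
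Suppose we are given a set $G$ of clients, a feature vector $\bv_i$ for each of their observations, a coordinate $\ell$ and a number $L\ge1$. Let $\cI_\eps$ index the observations of these clients with $T_i>\log w_\eps$. For weights $\bga\in\mathbb{R}^{\cI_\eps}$ with $\|\bga\|_\infty\le\eps/(2L)$, define
\begin{equation}\label{eq:Q}
Q_\eps(\bga)=R\,\Big\|\sum_{i\in\cI_\eps}\gamma_i\bv_i-\be_\ell\Big\|_\infty+6\eps\|\bga\|_1+\frac{c_0L}{\eps}\|\bga\|_2^2+\eps .
\end{equation}
The first term bounds the effect of the other coefficients on $\sum_i\gamma_iz_i$, the second bounds the tail approximation error, and the last two bound the noise. Let $\widehat\bga$ minimize $Q_\eps$ up to an additive error $\eps$, computed by a deterministic rule from $(\bv_i)_{i\in\cI_\eps}$. Form the interval
\[
\sum_{i\in\cI_\eps}\widehat\gamma_iz_i\pm Q_\eps(\widehat\bga)
\qquad\text{for each }\eps\in\cE=\{2^{-i}:1\le i\le\log_2N\}.
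\]
We call the shortest of these the \emph{balanced interval}. Each coefficient thus selects its own threshold.

\medskip\noindent\textbf{The estimator.}
Put $L_1=\log(6pK|\cE|/\delta)$ and $L_2=\log(6M|\cE|/\delta)$. These are of order $\log(pK)$ and $\log M$ when, for example, $\delta=1/p$ and $\log_2N\le p$; the introduction used this simplification.
\begin{enumerate}
\item For each $j$, client $k$ computes the balanced interval $I_{kj}$ with $G=\{k\}$, $\bv=\bx$, $\ell=j$ and $L=L_1$.
\item For each $j$, the server joins $k$ and $k'$ if $I_{kj}\cap I_{k'j}\ne\varnothing$. The connected components are the estimated groups. They define $\widehat\cG_\ell$, $\widehat M$ and $\widehat\bU_k$.
\item For each $\ell\in[\widehat M]$, the clients in $G=\widehat\cG_\ell$ compute the balanced interval for coordinate $\ell$, with $\bv=\widehat\bU_k^\T\bx$ on client $k$ and $L=\log(6\widehat M|\cE|/\delta)$. Let $\widehat\beta_\ell$ be its point nearest to zero, and return $\widehat\bth_k=\widehat\bU_k\widehat\bbeta$.
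\end{enumerate}
The oracle estimator $\widehat\bbeta^{\rm or}$ is the result of Step 3 run with the true groups.

\section{Theoretical properties and federated algorithm}\label{sec:theory}

\subsection{Theoretical properties}

Fix $\kappa\in(0,1]$. We measure the information of client $k$ above a threshold $w$ by
\begin{equation}\label{eq:m}
m_k(w)=\sup_\omega\ N_k\,\E\big[\omega(\bx^{(k)})\ind\{y^{(k)}>w\}\big],
\end{equation}
where $\omega:\mathbb{R}^p\to[0,1]$ ranges over the measurable functions with
\[
\E\big[\omega(\bx^{(k)})\ind\{y^{(k)}>w\}(\bx^{(k)}\bx^{(k)\T}-\kappa\bI)\big]\succeq0 .
\]
This is the largest expected size of a well-conditioned random subsample of the exceedances. The accuracy available to a set $G$ of clients is
\[
\eps_G(L)=\min\Big\{\eps\in\cE:\ \eps^2\sum_{k\in G}m_k(w_\eps)\ge L\Big\},
\]
with $\eps_G(L)=1$ if the set is empty. We write $\eps_k$ for $\eps_{\{k\}}$. The estimator uses neither $\kappa$ nor $m_k$.

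\begin{theorem}[Oracle property and group-wise rates]\label{thm:main}
Let Assumptions~\ref{as:tail} and~\ref{as:l1} hold. There is a constant $C_*$, depending only on $A,R,\ub,\ua,\oa,\kappa$, with the following property. Suppose that
\begin{equation}\label{eq:sep}
|\theta^*_{kj}-\theta^*_{k'j}|>C_*\{\eps_k(L_1)+\eps_{k'}(L_1)\}
\end{equation}
whenever $\theta^*_{kj}\ne\theta^*_{k'j}$. Then, with probability at least $1-\delta$:
\begin{enumerate}
\item[(1)] all groups are recovered exactly, and $\widehat\bth_k=\bU_k\widehat\bbeta^{\rm or}$ for every $k$;
\item[(2)] for all $k\in[K]$ and $j\in[p]$,
\[
|\widehat\theta_{kj}-\theta_{kj}^*|\le\min\big\{|\theta^*_{kj}|,\ C_*\,\eps_{\cG(k,j)}(L_2)\big\}.
\]
\end{enumerate}
For the oracle estimator, (2) holds without \eqref{eq:sep}.
\end{theorem}

On the event in (1), any other oracle procedure can be reproduced as well, including the penalized likelihood oracle of \citet{GPZC26}. To compare rates with theirs, fix thresholds $w_k$ and let $n_k=N_k\bbP(y^{(k)}>w_k)$. We use expected counts because we do not condition on the exceedances. Put $n_G=\sum_{k\in G}n_k$, $n=n_{[K]}$ and $\rho_0=\ub/(2\ub+\ua)<1/2$.

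\begin{corollary}[Rates in terms of exceedances]\label{cor:old}
Let Assumptions~\ref{as:tail} and~\ref{as:l1} hold. Suppose that for all $k$,
\begin{equation}\label{eq:oldcond}
\E\big(\bx^{(k)}\bx^{(k)\T}\mid y^{(k)}>w_k\big)\succeq\kappa\bI,\qquad w_k^{-\ub}\le C_w\sqrt{(\log M)/n}.
\end{equation}
If $d_{\min}>C(n/\min_kn_k)^{\rho_0}\sqrt{L_1/n}$, then with probability at least $1-\delta$ all groups are recovered and
\[
|\widehat\theta_{kj}-\theta^*_{kj}|\le C\,\ind\{\theta^*_{kj}\ne0\}\Big(\frac{n}{n_{\cG(k,j)}}\Big)^{\rho_0}\sqrt{\frac{L_2}{n}}\qquad\text{for all }k,j.
\]
If also $\min_\ell n_{\cG_\ell}/n$ is bounded below by a constant, then on the same event, with $s_k=\|\bth^*_k\|_0\le s_*$,
\[
\|\widehat\bth_k-\bth_k^*\|_2\le C\sqrt{s_kL_2/n},\qquad\|\widehat\bth_k-\bth_k^*\|_1\le Cs_k\sqrt{L_2/n}.
\]
\end{corollary}

Condition \eqref{eq:oldcond} is part of Assumption 3.1(iii) and (v) of \citet{GPZC26}. Their $\ell_2$ and $\ell_1$ bounds carry the factors $\cG_{\max}/\cG_{\min}$ and $(\cG_{\max}/\cG_{\min})^2$, which are absent here. For boundedly many clients of comparable size, the required separation also drops from $\sqrt{s_*(\log M)/n}$ to $\sqrt{L_1/n}$.

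As an unbalanced example, take $K$ clients of equal size that agree except in one coefficient of one client. The right side of \eqref{eq:old} would be $K\sqrt{s_*(\log M)/n}$, which is worse than using no other client. Corollary~\ref{cor:old} gives $\sqrt{L_2/n}$ for every coefficient but the exceptional one. For that one it gives $K^{\rho_0}\sqrt{L_2/n}$. This is smaller than the parametric rate $\sqrt{L_2/n_k}$ at the threshold $w_k$, because a lower threshold is available.

The next assumption concerns the covariates before any selection on $y$. It allows the degeneracy described by \citet{Yang25}.

\begin{assumption}\label{as:design}
For all $k$, $\E(\bx^{(k)}\bx^{(k)\T})\succeq\kappa\bI$ and $c_k(\cdot)\ge\underline c>0$.
\end{assumption}

\begin{corollary}[Rates in terms of full sample sizes]\label{cor:raw}
Let Assumptions~\ref{as:tail}, \ref{as:l1} and~\ref{as:design} hold. If $d_{\min}>C(L_1/N_{\min})^\rho$, then with probability at least $1-\delta$ all groups are recovered and
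\[
|\widehat\theta_{kj}-\theta^*_{kj}|\le\min\big\{|\theta^*_{kj}|,\ C(L_2/N_{\cG(k,j)})^\rho\big\}\qquad\text{for all }k,j.
\]
\end{corollary}

For a fixed separation, this allows $\log(pK)$ to be a small multiple of $N_{\min}$.

We turn to lower bounds. Let $\mathcal P$ be the class of models satisfying the three assumptions. So that it is rich enough, we take $\ua\le\oa/e$, $R\ge2|\log\oa|+2$ and $\underline c\le1/2$.

\begin{theorem}[Lower bounds]\label{thm:lower}
There is $c>0$ such that the following hold for every estimator, even one with access to all the data.
\begin{enumerate}
\item[(1)] Let $N_1=\dots=N_K$ and $K,p\ge32$, and let $1\le g\le K/3$ be an integer. For some model in $\mathcal P$ with $\cG_{\min}\ge g$ and
\[
d_{\min}\ge c\min\Big\{1,\Big(\frac{\log K+g^{-1}\log p}{N_1}\Big)^\rho\Big\},
\]
the estimated groups are wrong with probability at least $1/2$.
\item[(2)] Let $\varnothing\ne G\subseteq[K]$. For some model in $\mathcal P$ in which $G$ is a group of the first covariate and distinct groups are at least $1/2$ apart, the error for the coefficient of $G$ is at least $cN_G^{-\rho}$ with probability at least $1/4$. This holds even if the groups are known.
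\item[(3)] Let $p\ge32$. For some model in $\mathcal P$ with $\bth_1^*=\dots=\bth_K^*$, we have $\|\widehat\bth_1-\bth_1^*\|_\infty\ge c\min\{1,(N^{-1}\log p)^\rho\}$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

By (1) with $g=1$, the separation in Corollary~\ref{cor:raw} has the optimal order. It stays optimal when all groups are known to be large, provided $p$ is at most polynomial in $K$. By (2), the rate of each group is optimal up to the factor $L_2^\rho$. By (3), a bound that holds for all coefficients at once cannot in general avoid a factor $(\log M)^\rho$.

The next result explains why the separation must depend on the sizes of individual clients.

\begin{proposition}[The oracle local minimizer need not be identifiable]\label{prop:imposs}
There is a sequence of finite families of models with exactly Pareto tails, satisfying the hypotheses of Theorem 3.1 of \citet{GPZC26}, on which the worst-case probability that any estimator recovers the groups tends to zero.
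\end{proposition}

This does not contradict their theorem, which asserts only that a suitable local minimizer exists.

\subsection{Federated estimation algorithm}

Only Step 3 couples the clients. Put $\lambda=c_0L/\eps$ and
\[
\gamma(s)=\operatorname{sgn}(s)\min\Big\{\frac{(|s|-6\eps)_+}{2\lambda},\frac{\eps}{2L}\Big\}.
\]
We minimize \eqref{eq:Q} by the Frank--Wolfe method applied to its dual. Start from $\bu=\boldsymbol0$ and repeat the following for $t=0,1,\dots$.

\medskip\noindent\textbf{Client update.} Each client in $G$ receives $\bu$, sets $\gamma_i=\gamma(\bu^\T\bv_i)$ for its observations in $\cI_\eps$, and uploads the sum of its vectors $\gamma_i\bv_i$.

\medskip\noindent\textbf{Server update.} The server forms $\boldsymbol h=\be_\ell-\sum_i\gamma_i\bv_i$ and stops if $R\|\boldsymbol h\|_\infty-\bu^\T\boldsymbol h\le\eps$. Otherwise it takes the first index $\ell'$ maximizing $|h_{\ell'}|$ and replaces $\bu$ by $\{t\bu+2R\operatorname{sgn}(h_{\ell'})\be_{\ell'}\}/(t+2)$.

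\medskip
At the end each client uploads its share of $\sum_i\gamma_iz_i$, $\|\bga\|_1$ and $\|\bga\|_2^2$.

\begin{proposition}[Algorithm convergence]\label{prop:alg}
For every data set, the iteration stops within $C(1+|\cI_\eps|/L)$ rounds, and the final weights minimize $Q_\eps$ up to an additive error $\eps$.
\end{proposition}

The whole estimator is therefore computed in time polynomial in $N$ and $p$.

\section{Pooling with client-specific nuisance coefficients}\label{sec:one}

Theorem~\ref{thm:main} uses the groups of all covariates, and Assumption~\ref{as:l1} limits their number. We now drop that assumption and require separation only of the group of interest. Put $\nu=\oa/\ub$, so that $\rho=1/(2+\nu)$.

The rate $\eps=N_G^{-\rho}$ calls for the threshold $w_\eps$. With equal sample sizes and tail index $\oa$, a client expects about $N_k^{2\rho}|G|^{-\rho\nu}$ exceedances of it, which tends to zero once $|G|\gg N_k^{2/\nu}$. Its nuisance coefficients must then be learned at lower thresholds, where the bias is much larger than $\eps$ and is not reduced by averaging over clients.

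\subsection{A nearly unbiased local estimator}

Fix $D\ge1$ and $a\in(0,\rho)$, and put $r=\lceil2D/a\rceil$. Consider one client $k$, a set $S$ of covariates, and a target bias $\eps\in[N_k^{-D},N_k^{-\rho}]$. Define a ladder of thresholds by
\[
\eps_\circ=N_k^{-\rho},\qquad J=\lfloor\log_2(\eps_\circ/\eps)\rfloor,\qquad u_l=\log w_{2^{-l}\eps_\circ}\quad(0\le l\le J).
\]
Split the sample into two pilot folds and folds $0,\dots,r$, each of size $\lfloor N_k/(r+3)\rfloor$. On the first pilot fold, let $\widetilde\bth\in\mathbb{R}^S$ consist of the centres of the balanced intervals with $\bv=\bx_S$ and $L=(D+2)\log N_k$. Put $\widetilde\alpha(\bx)=\exp(\bx_S^\T\widetilde\bth)$.

Let $P_0,\dots,P_r$ be the polynomials of degree at most $r$ determined by
\begin{equation}\label{eq:poly}
\int_0^1P_i(s)\frac{(-s)^{i'}}{i'!}\,ds=\ind\{i=i'\},\qquad0\le i,i'\le r .
\end{equation}
Consider the two functions of $\zeta$
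\[
F_{l,0}(\zeta)=e^{-(u_J-u_l)\zeta},\qquad F_{l,1}(\zeta)=e^{-(u_J-u_l)\zeta}\log\{1+\zeta/\widetilde\alpha(\bx)\}.
\]
For $\iota\in\{0,1\}$, attach to an observation $(\bx,T)$ the number
\[
Z_{l,\iota}=\ind\{u_l\le T\le u_l+1\}\,e^{\widetilde\alpha(\bx)T}\sum_{i=0}^r\frac{F_{l,\iota}^{(i)}(0)}{i!}P_i(T-u_l).
\]
Let $\widehat\bH^{(f)}_l$ be the average of $Z_{l,0}\bx_S\bx_S^\T$ over fold $f$, and let $\widehat\bb_l$ be the average of $Z_{l,1}\bx_S$ over fold $0$. The polynomials extrapolate from level $l$ to level $J$, so that all levels estimate one linear system $\bH\bDe=\bb$ with solution $\bDe=\bth^*_{k,S}-\widetilde\bth$. Higher levels have less bias and more variance.

Let $\bB$ be the inverse of the average of $Z_{0,0}\bx_S\bx_S^\T$ over the second pilot fold, or zero if that average is singular. Define the increments
\begin{align*}
\bD_0^{(f)}&=\bI-\bB\widehat\bH_0^{(f)},&\bD_l^{(f)}&=\bB(\widehat\bH^{(f)}_{l-1}-\widehat\bH^{(f)}_l),\\
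\bd_0&=\bB\widehat\bb_0,&\bd_l&=\bB(\widehat\bb_l-\widehat\bb_{l-1})\qquad(1\le l\le J).
\end{align*}
The local estimator is
\begin{equation}\label{eq:ml}
\bth_k^\dagger(\eps)=\widetilde\bth+\sum_{i=0}^r\ \sum_{\substack{l_0,\dots,l_i\ge0\\ l_0+\dots+l_i\le J}}\bD^{(i)}_{l_i}\cdots\bD^{(1)}_{l_1}\bd_{l_0}.
\end{equation}
It estimates the Neumann series $\bDe=\sum_i(\bI-\bB\bH)^i\bB\bb$. The restriction on $l_0+\dots+l_i$ ensures that a noisy high-threshold factor is multiplied only by stable low-threshold factors.

\begin{proposition}[Local bias and variance]\label{prop:local}
Let Assumptions~\ref{as:tail} and~\ref{as:design} hold, with $N_k\ge C$ and $N\le N_k^D$. Let $S$ be a nonrandom set containing the support of $\bth_k^*$, with $|S|\le N_k^{\rho-a}$. There is an event $\Omega_k$, determined by the pilot folds, with $\bbP(\Omega_k)\ge1-N_k^{-D-1}$, on which
\[
\big|\E'\theta^\dagger_{kj}(\eps)-\theta_{kj}^*\big|\le C\eps,\qquad\operatorname{Var}'\theta^\dagger_{kj}(\eps)\le\frac{C\eps^{-\nu}}{N_k}
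\]
for all $j\in S$ and $\eps\in[N_k^{-D},N_k^{-\rho}]$. Here a prime denotes conditioning on the pilot folds.
\end{proposition}

The variance bound is the reciprocal of the worst-case expected number of exceedances of $w_\eps$. It remains valid when that number is far below one.

\subsection{Federated aggregation and its properties}

Run Steps 1 and 2 of Section~\ref{sec:model}, and choose a set $\widehat S$ as in the theorem below. For $j\notin\widehat S$ put $\check\theta_{kj}=0$. For $j\in\widehat S$, let $G$ be the estimated group of $(k,j)$, and let $\check\theta_{kj}$ be the point of $I_{kj}$ nearest to
\begin{equation}\label{eq:avg}
\sum_{k'\in G}\frac{N_{k'}}{N_G}\,\theta^\dagger_{k'j}(N_G^{-\rho}),
\end{equation}
where the local estimators use $S=\widehat S$. Each client uploads only twice. Call a true group $G$ of covariate $j$ \emph{isolated} if \eqref{eq:sep} holds for this $j$, all $k\in G$ and all $k'\notin G$. Let $S_*$ be the union of the supports of the $\bth^*_k$.

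\begin{theorem}[Oracle rate for each isolated group]\label{thm:one}
Let Assumptions~\ref{as:tail} and~\ref{as:design} hold, with $N_{\min}\ge C$ and $N\le N_{\min}^D$. Suppose that either
\begin{enumerate}
\item[(a)] $p\le N_{\min}^{\rho-a}$ and $\widehat S=[p]$; or
\item[(b)] $|S_*|\le N_{\min}^{\rho-a}$, each $j\in S_*$ has $|\theta^*_{kj}|>C_*\eps_k(L_1)$ for at least one $k$, and $\widehat S=\{j:0\notin I_{kj}\text{ for some }k\}$.
\end{enumerate}
Then there is an event $\Omega$ with $\bbP(\Omega)\ge1-\delta-1/N_{\min}$ on which every isolated group is recovered and $|\check\theta_{kj}-\theta_{kj}^*|\le C(L_1/N_k)^\rho$ for all $k,j$. Moreover, whenever $\cG(k,j)$ is isolated,
\[
\E\big\{(\check\theta_{kj}-\theta^*_{kj})^2\ind_\Omega\big\}\le CN_{\cG(k,j)}^{-2\rho}.
\]
\end{theorem}

This matches Theorem~\ref{thm:lower}(2), which already applies when $p=1$ and the groups are known. Client-specific coefficients, covariate distributions and scale functions $c_k$ therefore cost only a constant factor. The group $[K]$ is always isolated. For instance, a slope common to all clients, with arbitrary client-specific intercepts, is estimated at the rate $N^{-\rho}$ without any separation condition.

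\section{Conclusion and discussion}\label{sec:disc}

In federated tail index regression, individual clients determine whether a group can be found, and the group alone determines how accurately its coefficient can be estimated. Our procedures attain both limits by using several thresholds on each client.

Some questions remain. If all groups are large and $\log p\gg\log K$, the sufficient and necessary separations differ by a factor of at most $\{\log(pK)/\log K\}^\rho$. Our optimality claims concern separation and entrywise error over the class \eqref{eq:hall}; we do not claim that the resulting $\ell_2$ bounds are minimax. The procedures need valid values of $A,\ub,\ua$ and $R$. Theorem~\ref{thm:one} is limited to polynomially many clients and, in high dimensions, to active covariates that some client can detect. The constants are not optimized, and we have not studied numerical performance.

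\appendix
\section*{Supplementary material}

\section{Proofs of the upper bounds in Section~\ref{sec:theory}}

\begin{lemma}\label{lem:jitter}
Under Assumption~\ref{as:tail}, the density of $T$ given $\bx$ on client $k$, at $v\ge\log t_0$, is
\begin{equation}\label{eq:dens}
\widetilde c_k(\bx)e^{-\alpha_k(\bx)v}\{1+\eta(v,\bx)\},\qquad|\eta(v,\bx)|\le A_1e^{-\ub v},
\end{equation}
where $\widetilde c_k=c_k(1-e^{-\alpha_k})$. For $\eps\le1/2$ and $|t|\le1/2$, the variable $\xi=z-\bx^\T\bth^*_k$ satisfies
\begin{equation}\label{eq:mgf}
\log\E(e^{t\xi}\mid\bx,\,T>\log w_\eps)\le6\eps|t|+c_0t^2.
\end{equation}
\end{lemma}

\begin{proof}
Write $\alpha=\alpha_k(\bx)$. The density equals $\oF_k(e^v\mid\bx)-\oF_k(e^{v+1}\mid\bx)$. Applying \eqref{eq:hall} to both terms gives \eqref{eq:dens}, because $(1+e^{-\alpha})/(1-e^{-\alpha})\le\coth(\ua/2)$.

We have $w_\eps\ge t_0$, and $|\eta|\le\eps$ above $\log w_\eps$. So the conditional density of $T-\log w_\eps$ is $\alpha e^{-\alpha s}$ times a factor between $(1-\eps)/(1+\eps)$ and $(1+\eps)/(1-\eps)$. This factor is within $4\eps$ of one and is at most $3$. If it were equal to one, $\xi$ would have the law of $\xi_0$, which has mean zero and variance $\pi^2/6$. Conditionally, therefore, $|\E\xi|\le4\eps\pi/\sqrt6\le6\eps$ and $\E(\xi^2e^{|\xi|/2})\le2c_0$. The inequality $e^s\le1+s+s^2e^{|s|}/2$ now gives \eqref{eq:mgf}.
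\end{proof}

\begin{lemma}\label{lem:interval}
Let Assumption~\ref{as:tail} hold. Suppose that $\bvt\in\mathbb{R}^{p'}$ has $\|\bvt\|_1\le R$, and that for some $j,\ell$ and all $k\in G$ there are nonrandom matrices $\bW_k\in\mathbb{R}^{p\times p'}$ with
\[
\bth_k^*=\bW_k\bvt,\qquad\bW_k^\T\be_j=\be_\ell,\qquad\|\bW_k^\T\bx^{(k)}\|_\infty\le1 .
\]
Use the features $\bv=\bW_k^\T\bx$ and any $L\ge\log(6p')$. With probability at least $1-3|\cE|e^{-L}$, the balanced interval contains $\vartheta_\ell$ and has length at most $C_*\eps_G(L)$.
\end{lemma}

\begin{proof}
\emph{Coverage.} Fix $\eps\in\cE$, and condition on all covariates and on $\cI_\eps$. Then $\widehat\bga$ is fixed, the $\xi_i$ with $i\in\cI_\eps$ are independent, and
\[
\sum_i\widehat\gamma_iz_i-\vartheta_\ell=\Big(\sum_i\widehat\gamma_i\bv_i-\be_\ell\Big)^\T\bvt+\sum_i\widehat\gamma_i\xi_i .
\]
The first term is bounded by the first term of \eqref{eq:Q}. Put $\tau=L/\eps$, so that $|\tau\widehat\gamma_i|\le1/2$. By \eqref{eq:mgf} and Markov's inequality for $\exp(\pm\tau\sum_i\widehat\gamma_i\xi_i)$,
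\[
\Big|\sum_i\widehat\gamma_i\xi_i\Big|\le6\eps\|\widehat\bga\|_1+c_0\tau\|\widehat\bga\|_2^2+L/\tau
\]
except with probability $2e^{-L}$. Hence all $|\cE|$ intervals contain $\vartheta_\ell$, except with probability $2|\cE|e^{-L}$.

\emph{Length.} The choice $\bga=\boldsymbol0$ shows that the half-length is at most $R+1$. This settles the case $\eps_G(L)=1$. Otherwise put $\eps=\eps_G(L)$ and $w=w_\eps$. It suffices to exhibit feasible weights with $Q_\eps\le C\eps$, except with probability $e^{-L}$.

Clients with $m_k(w)=0$ receive zero weights. For each other client, choose $\omega_k$ attaining at least half of the supremum in \eqref{eq:m}. By \eqref{eq:hall},
\[
\bbP(T>\log w\mid\bx)\ge\oF_k(ew\mid\bx)\ge c_*\oF_k(w\mid\bx),\qquad c_*=e^{-\oa}/3 .
\]
So $\omega_k'(\bx)=c_*\omega_k(\bx)\oF_k(w\mid\bx)/\bbP(T>\log w\mid\bx)$ lies in $[0,1]$. Define
\[
\mu_k=N_k\E[\omega_k'(\bx)\ind\{T>\log w\}],\qquad\bGa_k=N_k\E[\omega'_k(\bx)\ind\{T>\log w\}\bx\bx^\T].
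\]
Then $\bGa_k\succeq\kappa\mu_k\bI$ and $\mu:=\sum_k\mu_k\ge c_*L/(2\eps^2)$. For an observation $i$ of client $k$, set
\[
g_i=\frac{\mu_k}{\mu}\,\omega'_k(\bx_i)\ind\{T_i>\log w\}\,\bx_i^\T\bGa_k^{-1}\be_j .
\]
Sum over all observations of these clients. Using $(\omega_k')^2\le\omega'_k$ in the second line and the Cauchy--Schwarz inequality in the third, we get
\begin{align*}
\sum_i\E g_i\bv_i&=\sum_k\frac{\mu_k}{\mu}\bW_k^\T\be_j=\be_\ell,\\
\sum_i\E g_i^2&\le\sum_k\frac{\mu_k^2}{\mu^2}\,\be_j^\T\bGa_k^{-1}\be_j\le\frac1{\kappa\mu}\le\frac{C\eps^2}{L},\\
\sum_i\E|g_i|&\le\sum_k\frac{\mu_k}{\mu}\big(\mu_k\be_j^\T\bGa_k^{-1}\be_j\big)^{1/2}\le\kappa^{-1/2}.
\end{align*}
The truncated weights $\gamma_i=g_i\ind\{|g_i|\le\eps/(2L)\}$ vanish outside $\cI_\eps$ and are feasible. They satisfy
\[
\Big\|\sum_i\E\gamma_i\bv_i-\be_\ell\Big\|_\infty\le\frac{2L}{\eps}\sum_i\E g_i^2\le C\eps .
\]
Consider the $p'$ coordinates of $\sum_i\gamma_i\bv_i$, together with $\sum_i|\gamma_i|$ and $\sum_i(L/\eps)\gamma_i^2$. Each is a sum of independent terms, the $i$-th of which is bounded by $|\gamma_i|\le\eps/(2L)$. Each therefore has variance at most $C\eps^2/L$. By Bernstein's inequality, all $p'+2$ sums are within $C\eps$ of their means, except with probability $2(p'+2)e^{-2L}\le e^{-L}$. On that event every term of $Q_\eps(\bga)$ is at most $C\eps$.
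\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:interval} with $G=\{k\}$ and $\bW_k=\bI$ to all $pK$ pairs. With probability at least $1-\delta/2$,
\begin{equation}\label{eq:stage1}
\theta^*_{kj}\in I_{kj}\quad\text{and}\quad\operatorname{length}(I_{kj})\le C_*\eps_k(L_1)\qquad\text{for all }k,j.
\end{equation}
On this event, the intervals of two clients in the same group intersect. The intervals of two clients satisfying \eqref{eq:sep} are disjoint. So Step 2 returns the true groups and Step 3 returns the oracle estimator, which proves (1).

Next apply the lemma to each true group $\cG_\ell$, with $\bW_k=\bU_k$, $\bvt=\bbeta^*$ and $L=L_2$. If $\cG_\ell$ is a group of covariate $j$, then $\bU_k^\T\be_j=\be_\ell$ for $k\in\cG_\ell$. Each entry of $\bU_k^\T\bx$ is zero or an entry of $\bx$. Thus, with probability at least $1-\delta/2$, all $M$ oracle intervals contain their $\beta_\ell^*$ and have length at most $C_*\eps_{\cG_\ell}(L_2)$. The point of such an interval nearest to zero lies between $0$ and $\beta^*_\ell$. This proves the bound in (2) for the oracle estimator, without using \eqref{eq:sep}. Intersecting the two events completes the proof.
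\end{proof}

Corollaries~\ref{cor:old} and~\ref{cor:raw} follow by inserting the next lemma into Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:eps}
Let Assumption~\ref{as:tail} hold, and let $G\ne\varnothing$ and $L\ge1$.
\begin{enumerate}
\item[(1)] Under \eqref{eq:oldcond}, if $L\ge\log M$, then $\eps_G(L)\le C(n/n_G)^{\rho_0}\sqrt{L/n}$.
\item[(2)] Under Assumption~\ref{as:design}, $\eps_G(L)\le C(L/N_G)^\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\eps'\ge1/N$ and that $\eps^2\sum_{k\in G}m_k(w_\eps)\ge L$ for all $\eps\in[\eps',1/2]$. Then $\eps_G(L)\le2\eps'$: this is trivial if $\eps'>1/2$, and otherwise $\cE$ meets $[\eps',2\eps']$. In each case we exhibit such an $\eps'$.

(1) Put $b=\sqrt{L/n}$ and $\eps'=C_1(n/n_G)^{\rho_0}b$, with $C_1\ge\max(1,A_1C_w)$. For $\eps\in[\eps',1/2]$ we have $(w_k/w_\eps)^{\ub}\ge\eps/(A_1C_wb)\ge1$. By \eqref{eq:hall},
\[
\omega(\bx)=\frac13\Big(\frac{w_k}{w_\eps}\Big)^{\ua}\frac{\oF_k(w_k\mid\bx)}{\oF_k(w_\eps\mid\bx)}\le1 .
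\]
By \eqref{eq:oldcond} this $\omega$ is admissible in \eqref{eq:m} at $w_\eps$, so $m_k(w_\eps)\ge\frac13(w_k/w_\eps)^{\ua}n_k$. As $1/\rho_0=2+\ua/\ub$,
\[
\eps^2\sum_{k\in G}m_k(w_\eps)\ge c\,n_Gb^2(\eps/b)^{1/\rho_0}\ge c\,C_1^{1/\rho_0}L .
\]
This is at least $L$ when $C_1$ is large.

(2) The function $\omega(\bx)=\underline c\,w_\eps^{-\oa}/\{2\oF_k(w_\eps\mid\bx)\}$ is at most one and is admissible. Hence $m_k(w_\eps)\ge\underline cN_kw_\eps^{-\oa}/2$ and $\eps^2\sum_{k\in G}m_k(w_\eps)\ge cN_G\eps^{1/\rho}$. Take $\eps'=C(L/N_G)^\rho$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
Let $\phi(\gamma)=6\eps|\gamma|+\lambda\gamma^2$ and $\phi^*(s)=\max_{|\gamma|\le\eps/(2L)}\{s\gamma-\phi(\gamma)\}$. The maximizer is $\gamma(s)$. It is also the derivative of $\phi^*$, and it is $1/(2\lambda)$-Lipschitz. On the ball $\|\bu\|_1\le R$ define the concave function $\Psi(\bu)=\bu^\T\be_\ell-\sum_i\phi^*(\bu^\T\bv_i)$, whose gradient is $\boldsymbol h$. Every feasible $\bga'$ satisfies
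\[
Q_\eps(\bga')-\eps\ge\bu^\T\Big(\be_\ell-\sum_i\gamma_i'\bv_i\Big)+\sum_i\phi(\gamma'_i)\ge\Psi(\bu).
\]
For $\gamma_i=\gamma(\bu^\T\bv_i)$ we have $Q_\eps(\bga)-\eps-\Psi(\bu)=R\|\boldsymbol h\|_\infty-\bu^\T\boldsymbol h$. So the stopping rule certifies the stated accuracy.

The iteration is the Frank--Wolfe method for $-\Psi$ with steps $2/(t+2)$, and $R\|\boldsymbol h\|_\infty-\bu^\T\boldsymbol h$ is its duality gap. Theorem 2 of \citet{Jag13} states that, for a convex function with curvature constant $C_f$ on a compact convex set, one of the first $t\ge2$ iterates has gap at most $27C_f/\{4(t+2)\}$. Since $|(\bu-\bu')^\T\bv_i|\le2R$ on the ball, $C_f\le2R^2|\cI_\eps|/\lambda\le C\eps|\cI_\eps|/L$. The claim follows.
\end{proof}

\section{Proofs of the lower bounds}

We use Fano's inequality in the following form. If $m\ge2$ distributions each have Kullback--Leibler divergence at most $b$ from a common reference distribution, then any rule identifies the true one with average probability at most $(b+\log2)/\log m$.

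\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $x_1=1$ and let $x_2,\dots,x_p$ be independent random signs, so that $\E\bx\bx^\T=\bI$. For $d>0$ below a small constant, put
\[
a_0=\log\oa-d,\qquad\alpha_0=e^{a_0},\qquad W=\{\ub/(\oa d)\}^{1/\ub}.
\]
We may assume that $d\le1/2$, $W\ge1$ and $W^{\oa d}\le2$. For $\bth$ with $|\bx^\T\bth-a_0|\le d$ for all $\bx$, put $\alpha(\bx)=e^{\bx^\T\bth}\in[\ua,\oa]$ and define $P_{\bth}$ by
\[
\oF(t\mid\bx)=t^{-\alpha_0}\quad(1\le t\le W),\qquad\oF(t\mid\bx)=W^{-\alpha_0}(t/W)^{-\alpha(\bx)}\quad(t>W).
\]
Since $|\alpha(\bx)-\alpha_0|\le\oa d$, the scale $c(\bx)=W^{\alpha(\bx)-\alpha_0}$ is at least $1/2$. The left side of \eqref{eq:hall} vanishes for $t>W$. For $1\le t\le W$, convexity and $\oa d\le\ub$ bound it by
\[
(W/t)^{\oa d}-1\le(\oa d/\ub)(W/t)^{\ub}=t^{-\ub}.
\]
So \eqref{eq:hall} holds. With $s=\bx^\T\bth-a_0$,
\begin{equation}\label{eq:kl}
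\operatorname{KL}(P_{\bth},P_{a_0\be_1})=W^{-\alpha_0}\E(s+e^{-s}-1)\le2W^{-\oa}d^2\le Cd^{1/\rho}.
\end{equation}
All models below have $\|\bbeta^*\|_1\le R$. Below, $c'$ is a sufficiently small constant.

(1) Let $d=c'\min[1,\{(\log K+g^{-1}\log p)/N_1\}^\rho]$. If $g^{-1}\log p\ge\log K$, use the $p-1$ models
\[
\bth_k^*=a_0\be_1+d\,\ind\{k\le g\}\be_j,\qquad2\le j\le p .
\]
By \eqref{eq:kl}, their divergence from the model $\bth_k^*\equiv a_0\be_1$ is at most $CgN_1d^{1/\rho}\le\frac14\log(p-1)$. Otherwise use the $\lceil K/2\rceil$ models
\begin{equation}\label{eq:fam}
\bth_k^*=a_0\be_1+d\,\ind\{k\le K/2\text{ or }k=k_0\}\be_2,\qquad K/2<k_0\le K .
\end{equation}
Their divergence from the model with indicator $\ind\{k\le K/2\}$ is at most $CN_1d^{1/\rho}\le\frac14\log\lceil K/2\rceil$. Each family has at least $16$ members, with distinct group structures, $\cG_{\min}\ge g$ and $d_{\min}=d$. Fano's inequality bounds the average probability of success by $1/2$.

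(2) Let $d=c'N_G^{-\rho}$. Give the clients outside $G$ exact Pareto responses with $\bth_k^*=(\log\oa-1)\be_1$. Give all clients in $G$ either $P_{a_0\be_1}$ or $P_{(a_0+d)\be_1}$. The two models have the same groups, and their divergence is at most $CN_Gd^{1/\rho}\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. So under one of them the error is at least $d/2$ with probability at least $1/4$.

(3) Let $d=c'\min\{1,(N^{-1}\log p)^\rho\}$ and use $\bth_k^*\equiv a_0\be_1+d\be_j$ for $2\le j\le p$. The divergences from $\bth_k^*\equiv a_0\be_1$ are at most $CNd^{1/\rho}\le\frac14\log(p-1)$. An estimator with $\ell_\infty$ error below $d/2$ identifies $j$, so Fano's inequality applies as before.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:imposs}]
Keep the same covariates. Let $p=N_1=\dots=N_K=K\to\infty$, and use the coefficients \eqref{eq:fam} with $a_0=0$ and $d=K^{-1/2}$. Take $\oF_k(t\mid\bx)=t^{-\alpha_k(\bx)}$ for $t\ge1$, which is a Hall model with $\ub=2$, and $w_k=K^{1/2}$.

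Then $\oF_k(w_k\mid\bx)=K^{-1/2}\{1+o(1)\}$ uniformly in $k$ and $\bx$. So the covariates of the exceedances have density $1+o(1)$ with respect to their original law, and the moment and eigenvalue conditions of \citet{GPZC26} hold. With probability tending to one, every client has $K^{1/2}\{1+o(1)\}$ exceedances, so $n\sim K^{3/2}$. Also $s_*=1$, $M=p+1$, $\cG_{\min}\ge K/3$ and $w_k^{-2}\le\sqrt{(\log M)/n}$. Their required separation is of order $\sqrt{(\log M)/n}\asymp K^{-3/4}\sqrt{\log K}=o(d)$. Thus all their hypotheses hold.

Each model differs from the reference model in one client, and the divergence is at most $N_1d^2=1$. By Fano's inequality the average probability of recovering the groups is at most $2/\log(K/2)\to0$.
\end{proof}

\section{Proofs for Section~\ref{sec:one}}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Put $q=|S|$, so that $q\eps_\circ\le N_k^{-a}$. Note that $J,u_J\le C\log N_k$ and $\eps\le2^{-J}\eps_\circ<2\eps$. Throughout, $N_k$ exceeds a sufficiently large constant.

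\emph{Step 1: the first pilot.} Apply Lemmas~\ref{lem:interval} and~\ref{lem:eps}(2) to the first pilot fold, with $\bW_k$ the matrix selecting $S$. Except with probability $3q|\cE|N_k^{-D-2}\le\frac12N_k^{-D-1}$, the vector $\bDe=\bth^*_{k,S}-\widetilde\bth$ satisfies $\|\bDe\|_\infty\le C\eps_\circ\log N_k$. Condition on such a fold, and put $\zeta(\bx)=\alpha_k(\bx)-\widetilde\alpha(\bx)$. Since $|\bx_S^\T\bDe|\le CN_k^{-a}\log N_k$,
\begin{equation}\label{eq:zeta}
(1+u_J)|\zeta(\bx)|\le N_k^{-a/2},\qquad\widetilde\alpha(\bx)\ge\ua/2,\qquad\log\{1+\zeta(\bx)/\widetilde\alpha(\bx)\}=\bx_S^\T\bDe .
\end{equation}
Taking $t=t_0$ in \eqref{eq:hall} shows $c_k\le2t_0^{\oa}$. Hence $\pi(\bx):=\widetilde c_k(\bx)e^{-u_J\zeta(\bx)}$ lies in $[c,C]$. Define
\[
\bH=\E\{\pi(\bx)\bx_S\bx_S^\T\},\qquad\bb=\bH\bDe .
\]

\emph{Step 2: one level.} Put $\Lambda_l=(1+J-l)^r$. We claim that, uniformly in $\bx$,
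\begin{gather}
|\E(Z_{l,0}\mid\bx)-\pi(\bx)|+|\E(Z_{l,1}\mid\bx)-\pi(\bx)\bx_S^\T\bDe|\le C\Lambda_l2^{-l}\eps_\circ,\label{eq:Zmean}\\
|Z_{l,\iota}|\le C\Lambda_lN_k\eps_\circ^22^{l\nu},\qquad\E(Z_{l,\iota}^2\mid\bx)\le C\Lambda_l^2N_k\eps_\circ^22^{l\nu}.\label{eq:Zvar}
\end{gather}
Let $h=u_J-u_l=(J-l)(\log2)/\ub$ and $F=F_{l,\iota}$. The function $F$ is analytic and bounded by a constant on the complex disc of radius $\min(1,\ua/4)/(1+h)$ about zero. By Cauchy's estimate, its Taylor coefficients satisfy $|F^{(i)}(0)/i!|\le C\{C(1+h)\}^i$. Consequently $\psi=\sum_{i\le r}F^{(i)}(0)P_i/i!$ is bounded by $C\Lambda_l$ on $[0,1]$.

Write $\zeta=\zeta(\bx)$. By \eqref{eq:poly}, $\int_0^1P_i(s)e^{-\zeta s}ds=\zeta^i+O(|\zeta|^{r+1})$. Adding the Taylor remainder of $F$ and using \eqref{eq:zeta}, we find
\[
\Big|\int_0^1\psi(s)e^{-\zeta s}\,ds-F(\zeta)\Big|\le C\{(1+h)|\zeta|\}^{r+1}\le CN_k^{-D}\le C2^{-l}\eps_\circ .
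\]
By \eqref{eq:dens},
\[
\E(Z_{l,\iota}\mid\bx)=\widetilde c_k(\bx)e^{-u_l\zeta}\int_0^1\psi(s)e^{-\zeta s}\{1+\eta(u_l+s,\bx)\}\,ds,\qquad|\eta|\le2^{-l}\eps_\circ .
\]
The quantity $\widetilde c_k(\bx)e^{-u_l\zeta}F(\zeta)$ equals $\pi(\bx)$ for $\iota=0$ and $\pi(\bx)\bx_S^\T\bDe$ for $\iota=1$. This proves \eqref{eq:Zmean}. The same integral with $|\psi|$ gives $\E(|Z_{l,\iota}|\mid\bx)\le C\Lambda_l$. Finally,
\[
e^{\widetilde\alpha(\bx)(u_l+1)}\le Ce^{\oa u_l}\le C(2^l/\eps_\circ)^\nu=CN_k\eps_\circ^22^{l\nu}.
\]
These two bounds give \eqref{eq:Zvar}.

\emph{Step 3: the second pilot.} Since $\bH\succeq c\,\E\bx_S\bx_S^\T\succeq c\kappa\bI$,
\[
\E(\be_j^\T\bH^{-1}\bx_S)^2\le C\be_j^\T\bH^{-1}\be_j\le C,\qquad|\be_j^\T\bH^{-1}\bx_S|\le C\sqrt q .
\]
Let $\widehat\bH$ be the average of $Z_{0,0}\bx_S\bx_S^\T$ over the second pilot fold, and put $\bE=\bH^{-1}\widehat\bH-\bI$. By \eqref{eq:Zmean}, each entry of $\bE$ has mean at most $C\Lambda_0\eps_\circ$ in absolute value. By \eqref{eq:Zvar} and Bernstein's inequality, each entry is within
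\[
C\Lambda_0\big(\eps_\circ\sqrt{\log N_k}+\sqrt q\,\eps_\circ^2\log N_k\big)
\]
of its mean. This holds simultaneously for the $q^2$ entries and the $O(\log N_k)$ possible values of $J$, except with probability $\frac12N_k^{-D-1}$. Let $\Omega_k$ be the event that both pilots succeed. From now on we condition on pilot folds in $\Omega_k$.

The entries of $\bE$ are at most $C\eps_\circ(\log N_k)^{r+1}$ in absolute value, so its rows have $\ell_1$ norm at most $1/2$. Hence $\widehat\bH$ is invertible, and the rows of $\bB\bH=(\bI+\bE)^{-1}$ have $\ell_1$ norm at most $2$. We have $\bB=(\bB\bH)\bH^{-1}$ and $\bI-\bB\bH=(\bB\bH)\bE$. It follows that $\E'(\be_j^\T\bB\bx_S)^2\le C$, and that the entries of $\bI-\bB\bH$ and of $\bB\bb=\bB\bH\bDe$ are at most $C\eps_\circ(\log N_k)^{r+1}$ in absolute value.

By \eqref{eq:Zmean} and \eqref{eq:Zvar}, every entry $X$ of $\bB(\widehat\bH_l^{(f)}-\bH)$ or of $\bB(\widehat\bb_l-\bb)$ therefore satisfies
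\begin{equation}\label{eq:entry}
|\E'X|\le C\Lambda_l2^{-l}\eps_\circ,\qquad\operatorname{Var}'X\le C\Lambda_l^2\eps_\circ^22^{l\nu}.
\end{equation}
Put $\chi=C\eps_\circ(\log N_k)^{r+1}$ with $C$ large. Then every entry $Y$ of $\bD_l^{(f)}$ or $\bd_l$, for $0\le l\le J$, satisfies
\begin{equation}\label{eq:inc}
|\E'Y|\le\chi2^{-l},\qquad(\E'Y^2)^{1/2}\le\chi2^{l\nu/2}.
\end{equation}
Because $q\eps_\circ\le N_k^{-a}$ and $r$ is fixed, we also have
\begin{equation}\label{eq:absorb}
q\chi\le N_k^{-a/2},\qquad(J+2)^{i+1}q^i\chi^{i+1}\le\eps_\circ\quad(1\le i\le r).
\end{equation}

\emph{Step 4: variance.} Let $\boldsymbol t_i$ be the inner sum in \eqref{eq:ml}. The sum $\boldsymbol t_0$ telescopes to $\bB\widehat\bb_J$. Since $\Lambda_J=1$, its entries have standard deviation at most $C\eps_\circ2^{J\nu/2}$ by \eqref{eq:entry}.

For $i\ge1$, an entry of $\boldsymbol t_i$ is a sum of at most $(J+1)^{i+1}q^i$ products of $i+1$ factors. The factors of a product come from different folds and are independent. By \eqref{eq:inc}, each product has $L^2$ norm at most $\chi^{i+1}2^{(l_0+\dots+l_i)\nu/2}\le\chi^{i+1}2^{J\nu/2}$. By \eqref{eq:absorb}, the entry has $L^2$ norm at most $\eps_\circ2^{J\nu/2}$. Therefore
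\[
\operatorname{Var}'\theta_{kj}^\dagger(\eps)\le C\eps_\circ^22^{J\nu}\le C\eps_\circ^{2+\nu}\eps^{-\nu}=C\eps^{-\nu}/N_k .
\]

\emph{Step 5: bias.} For $l\le J$ put $\overline\bD_l=\E'\bD_l^{(f)}$ and $\overline\bd_l=\E'\bd_l$. Add one more level,
\[
\overline\bD_{J+1}=\bB(\E'\widehat\bH^{(f)}_J-\bH),\qquad\overline\bd_{J+1}=\bB(\bb-\E'\widehat\bb_J).
\]
Then $\sum_{l=0}^{J+1}\overline\bD_l=\bI-\bB\bH$ and $\sum_{l=0}^{J+1}\overline\bd_l=\bB\bb$. By \eqref{eq:entry} and \eqref{eq:inc}, the entries at each level $l\le J+1$ are at most $\chi2^{-l}$ in absolute value. Independence of the folds gives
\[
(\bI-\bB\bH)^i\bB\bb-\E'\boldsymbol t_i=\sum_{\substack{0\le l_0,\dots,l_i\le J+1\\ l_0+\dots+l_i>J}}\overline\bD_{l_i}\cdots\overline\bD_{l_1}\overline\bd_{l_0}.
\]
For $i\ge1$ the right side has $\ell_\infty$ norm at most $(J+2)^{i+1}q^i\chi^{i+1}2^{-J}\le2^{-J}\eps_\circ$. For $i=0$ it equals $\overline\bd_{J+1}$, whose $\ell_\infty$ norm is at most $C2^{-J}\eps_\circ$ by \eqref{eq:entry}. Finally,
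\[
\sum_{i=0}^r(\bI-\bB\bH)^i\bB\bb=\bDe-(\bI-\bB\bH)^{r+1}\bDe,
\]
and the last vector has $\ell_\infty$ norm at most $(q\chi)^{r+1}\|\bDe\|_\infty\le N_k^{-D}\le\eps$. Adding these bounds gives $\|\E'\bth_k^\dagger(\eps)-\bth_{k,S}^*\|_\infty\le C\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Put $S=[p]$ in case (a) and $S=S_*$ in case (b). Let $\Omega'=\bigcap_k\Omega_k$, where the $\Omega_k$ are the events of Proposition~\ref{prop:local} for this nonrandom $S$. Since $K\le N\le N_{\min}^D$, we have $\bbP(\Omega')\ge1-1/N_{\min}$. Let $\Omega$ be the intersection of $\Omega'$ with the event \eqref{eq:stage1}, whose probability bound did not use Assumption~\ref{as:l1}.

On $\Omega$ we have $\widehat S=S$. The intervals of an isolated group share a point and meet no interval from outside the group, so the group is recovered. For $j\notin S$ the error is zero. For $j\in S$, both $\check\theta_{kj}$ and $\theta^*_{kj}$ lie in $I_{kj}$, and Lemma~\ref{lem:eps}(2) gives the bound $C(L_1/N_k)^\rho$.

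Now let $j\in S$, let $G=\cG(k,j)$ be isolated, and put $\eps=N_G^{-\rho}$. Then $\eps\in[N_{k'}^{-D},N_{k'}^{-\rho}]$ for every $k'\in G$. Let $\overline\theta$ be the average \eqref{eq:avg} formed with the nonrandom sets $G$ and $S$. Given the pilot folds of all clients, its terms are independent. On $\Omega'$, Proposition~\ref{prop:local} bounds its conditional mean squared error by
\[
C\eps^2+C\sum_{k'\in G}\frac{N_{k'}^2}{N_G^2}\,\frac{\eps^{-\nu}}{N_{k'}}=C\eps^2+\frac{C\eps^{-\nu}}{N_G}=2CN_G^{-2\rho}.
\]
On $\Omega$, the estimate $\check\theta_{kj}$ is the projection of $\overline\theta$ onto an interval containing $\theta^*_{kj}$. Hence $(\check\theta_{kj}-\theta_{kj}^*)^2\ind_\Omega\le(\overline\theta-\theta^*_{kj})^2\ind_{\Omega'}$. Taking expectations completes the proof.
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem[Armstrong et~al.(2020)]{AKK20}
Armstrong, T. B., Koles\'ar, M., and Kwon, S. (2020). Bias-aware inference in regularized regression models. arXiv:2012.14823.

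\bibitem[Beirlant and Goegebeur(2003)]{BG03}
Beirlant, J. and Goegebeur, Y. (2003). Regression with response distributions of Pareto-type. \emph{Computational Statistics \& Data Analysis}, 42, 595--619.

\bibitem[Bonhomme et~al.(2026)]{BJNW26}
Bonhomme, S., Jochmans, K., Newey, W. K., and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

\bibitem[Carpentier and Kim(2015)]{CK15}
Carpentier, A. and Kim, A. K. H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. \emph{Statistica Sinica}, 25, 1133--1144.

\bibitem[Chen et~al.(2022)]{CLZ22}
Chen, L., Li, D., and Zhou, C. (2022). Distributed inference for the extreme value index. \emph{Biometrika}, 109, 257--264.

\bibitem[Chen and Zhou(2026)]{CZ26}
Chen, L. and Zhou, C. (2026). Generalized linear models for extremes: estimation and inference in high dimensions. arXiv:2608.16137.

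\bibitem[Daouia et~al.(2021)]{DPS21}
Daouia, A., Padoan, S. A., and Stupfler, G. (2021). Optimal pooling and distributed inference for the tail index and extreme quantiles. arXiv:2111.03173.

\bibitem[Donoho(1994)]{Don94}
Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics}, 22, 238--270.

\bibitem[Geng et~al.(2026)]{GPZC26}
Geng, H., Peng, L., Zou, C., and Cui, X. (2026). Efficient federated estimation and inference for high-dimensional tail index regression. arXiv:2606.03154.

\bibitem[Haji-Ali et~al.(2016)]{HNT16}
Haji-Ali, A.-L., Nobile, F., and Tempone, R. (2016). Multi-index Monte Carlo: when sparsity meets sampling. \emph{Numerische Mathematik}, 132, 767--806.

\bibitem[Hall and Welsh(1984)]{HW84}
Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Annals of Statistics}, 12, 1079--1084.

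\bibitem[Jaggi(2013)]{Jag13}
Jaggi, M. (2013). Revisiting Frank--Wolfe: projection-free sparse convex optimization. \emph{Proceedings of the 30th International Conference on Machine Learning}, 427--435.

\bibitem[Javanmard and Montanari(2014)]{JM14}
Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{Journal of Machine Learning Research}, 15, 2869--2909.

\bibitem[Juditsky and Nemirovski(2009)]{JN09}
Juditsky, A. and Nemirovski, A. (2009). Nonparametric estimation by convex programming. \emph{Annals of Statistics}, 37, 2278--2300.

\bibitem[Li and Li(2026)]{LL26}
Li, X. and Li, Z. (2026). Multitask regression with pairwise fusion. arXiv:2609.27280.

\bibitem[Ma and Huang(2017)]{MH17}
Ma, S. and Huang, J. (2017). A concave pairwise fusion approach to subgroup analysis. \emph{Journal of the American Statistical Association}, 112, 410--423.

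\bibitem[Momoki and Yoshida(2023)]{MY23}
Momoki, K. and Yoshida, T. (2023). Mixed effects models for extreme value index regression. arXiv:2305.05106.

\bibitem[Robins et~al.(2008)]{RLTV08}
Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, 2, 335--421.

\bibitem[Sasaki et~al.(2024)]{STW24}
Sasaki, Y., Tao, J., and Wang, Y. (2024). High-dimensional tail index regression. arXiv:2403.01318.

\bibitem[Smolyak(1963)]{Smo63}
Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. \emph{Soviet Mathematics Doklady}, 4, 240--243.

\bibitem[Tang and Song(2016)]{TS16}
Tang, L. and Song, P. X. K. (2016). Fused lasso approach in regression coefficients clustering: learning parameter heterogeneity in data integration. \emph{Journal of Machine Learning Research}, 17(113), 1--23.

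\bibitem[Wang and Tsai(2009)]{WT09}
Wang, H. and Tsai, C.-L. (2009). Tail index regression. \emph{Journal of the American Statistical Association}, 104, 1233--1240.

\bibitem[Yang(2025)]{Yang25}
Yang, T. T. (2025). On the rank condition of tail index regressions and a comparative study with extremal quantile regression. arXiv:2510.01535.

\bibitem[Yoshida et~al.(2026)]{YMK26}
Yoshida, T., Momoki, K., and Kawano, S. (2026). Structural grouping of extreme value models via graph fused lasso. arXiv:2602.15291.

\bibitem[Zubizarreta(2015)]{Zub15}
Zubizarreta, J. R. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. \emph{Journal of the American Statistical Association}, 110, 910--922.

\end{thebibliography}
}

\end{document}
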